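# Expansion Coding with Parallel Decoders for the Additive Exponential Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansion coding, due to Si, Koyluoglu, Appaiah and Vishwanath, splits the additive exponential noise (AEN) channel into binary levels. It approaches capacity at high SNR when the levels are decoded in succession, but loses a constant when they are decoded separately. This paper removes that loss. If the levels are encoded jointly, separate binary decoders come arbitrarily close to capacity at every SNR, and polar codes of length $n$ do so with $O(n\log n)$ operations per level.

The cost in levels is also determined. For labelings of a single channel use, evaluated by the bit-metric rate, the least number of levels giving a gap of at most $\epsilon\le1$ nats is
$$\Theta\!\left(1+\log(1+\mathrm{SNR})+\frac{\min\{\mathrm{SNR},1/\epsilon\}}{\sqrt\epsilon}\right),$$
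with absolute constants. At fixed SNR, the least gap with $L$ levels is $(9/8+o(1))\,\mathrm{SNR}^2/L^2$. In the same model joint encoding is necessary: for $\mathrm{SNR}\ge1$, independent levels lose an absolute constant, whatever their number, their biases and the modulation map.

## I. Introduction

### A. Background

A common way to code for an analog channel is to label its inputs with bits and protect each bit position, or level, with a binary code. The receiver can decode the levels in succession, passing each decision to the next decoder. It can also run all decoders at once, with no communication between them. The second receiver avoids serial delay and error propagation between levels, but it usually loses rate.

Si, Koyluoglu, Appaiah and Vishwanath [1] studied both receivers for the AEN channel, using the independence of the binary digits of an exponential variable. Their input has independent digits, and the levels interact only through the carries of real addition. Their main theorem [1, Theorem 7] assumes $\mathrm{SNR}\ge1/\epsilon$ and uses about $\log_2\mathrm{SNR}+2\log_2(1/\epsilon)$ levels. It has two parts:

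1. If carries are treated as noise, so that the decoders run separately, the gap to capacity is at most a constant. The proved constant is 19 nats, and the numerical gap is about 1.72 bits.
2. If carries are decoded level by level, the gap is at most $5\epsilon$ nats.

This leaves two questions. Can separate decoders approach capacity at all? If so, how many levels do they need?

### B. Contributions and Organization

We improve the first part of that theorem from a constant gap at high SNR to an arbitrarily small gap at every SNR. The decoders remain separate. The changes are at the transmitter, which uses a redundant labeling and encodes the levels jointly.

- Every finite input distribution with an atom at zero has a labeling for which separate decoding loses nothing (Lemma 3). With $L$ levels, the gap to capacity is at most $19\,\mathrm{SNR}^2/L^2$ (Theorem 4). Polar codes attain this rate (Theorem 5).
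- At high SNR, levels can be reused. A gap of $\epsilon$ then needs only $\log_2\mathrm{SNR}+O(\epsilon^{-3/2})$ levels (Theorem 6).
- The better of the two constructions uses the optimal number of levels up to an absolute factor, for every SNR and every $\epsilon\le1$. At fixed SNR, the first has the optimal leading constant (Theorem 9).
- For $\mathrm{SNR}\ge1$, independent levels leave a constant gap under separate decoding (Theorem 9). So no choice of parameters removes the constant in [1].

The lower bounds concern labelings of one channel use and the rate (2) below. They are not statements about arbitrary receivers.

Section II reviews earlier work. Section III gives the constructions, and Section IV gives the lower bounds and the main theorem. Section V concludes. The longer proofs are in the appendices.

## II. Related Work

Verdú [3] found the capacity and the optimal input of the AEN channel. Martinez [4] and Le Goff [5] designed constellations for it. Le Goff also evaluated bit-interleaved coded modulation (BICM), found a loss above about 1.4 dB for all the constellations he tested, and suggested that BICM may be unsuitable for this channel. Expansion coding was introduced in [2] and developed in [1]. These are the closest results we know on separate decoding for the AEN channel.

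Successive and parallel decoding of multilevel codes are compared in [6]. With independent levels, the parallel rate is the BICM rate [7], [8]. Böcherer [9] established the bit-metric rate (2) for dependent levels and showed that dependence can help. The same expression is the sum rate in Marton's broadcast scheme [10] when all receivers observe one output. Neither this rate nor the use of dependent levels is new here. Our contribution is its optimization for the AEN channel.

Our polar codes use the polarization theorems of [11]–[13] and the shaping method of Honda and Yamamoto [14]. They follow the polar version of Marton coding by Goela, Abbe and Gastpar [15]. Unpolarized bits are sent separately, as in Chou and Bloch [16].

The identity behind our first labeling comes from the theory of records: the possible values of a discrete variable occur as record values independently of one another [17]. The signal points are placed by the cube-root rule of Panter and Dite [18]. For Gaussian channels, the effect of the number of signal points on the gap to capacity is studied in [19], [20]. Counting points does not give our lower bounds, because $L$ levels can address $2^L$ points.

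## III. Expansion Channel Coding with Parallel Decoders

### A. Intuition

Separate decoding loses nothing exactly when the levels are independent *given the channel output*. Binary expansion makes them independent at the input instead. We choose the labeling to obtain the first property.

For example, take unit-mean noise and the inputs $0,\ln2,\ln4$ with probabilities $\frac12,\frac14,\frac14$. Label $0$ by $00$ and $\ln2$ by $10$. Label $\ln4$ by $01$ or $11$, chosen with a fair coin. Given the output $y$, the label is

- $00$ if $y<\ln2$;
- uniform on $\{00,10\}$ if $\ln2\le y<\ln4$;
- uniform on all four labels if $y\ge\ln4$.

In each case the two bits are independent. The same device works for any number of points.

### B. AEN Channel Coding Problem Setup

Rates are in nats. After scaling, the channel is $Y=X+Z$, where $Z$ is exponential with mean $1$, $X\ge0$, and $\mathbb E[X]\le\gamma$. Here $\gamma>0$ is the SNR. Put
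$$\lambda=\frac1{1+\gamma},\qquad \kappa=\frac{\gamma}{1+\gamma},\qquad q(y)=\lambda e^{-\lambda y}.$$
By [3], the capacity and an optimal input $X^*$ are given by
$$C=\ln(1+\gamma),\qquad \Pr\{X^*>x\}=\kappa e^{-\lambda x}\quad(x\ge0), \tag{1}$$
and $X^*+Z$ has density $q$.

An *expansion with $L\ge1$ levels* consists of a random vector $B=(B_1,\dots,B_L)\in\{0,1\}^L$, independent of $Z$, and a map $\varphi:\{0,1\}^L\to[0,\infty)$. The input is $X=\varphi(B)$, and it must satisfy $\mathbb E[X]\le\gamma$. The levels may be dependent, and $\varphi$ need not be injective. The *parallel rate* of the expansion is the bit-metric rate
$$R=H(B)-\sum_{l=1}^L H(B_l|Y). \tag{2}$$
For independent levels, $R=\sum_l I(B_l;Y)$. For the input of [1], this is at least the rate obtained there with carries treated as noise, since decoder $l$ in that scheme sees only one digit of $Y$.

The following form of a standard result (compare [9], [10]) gives the meaning of (2).

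**Theorem 1.** *For any expansion, every positive rate below $R$ is achievable as follows. Each level of each codeword lies in a fixed coset of a binary linear code. Decoder $l$ recovers level $l$ using only the channel outputs, its own coset and the law of $(B_l,Y)$. The message is a function of the recovered levels.*

*Proof:* See Appendix A. ∎

Define the nondecreasing function
$$F(y)=\mathbb E\big[e^X\mathbf 1\{X\le y\}\big].$$
The output density is $f(y)=e^{-y}F(y)$. When $F(y)>0$, the law of $B$ given $Y=y$ is
$$\pi_y(b)=\frac{P_B(b)\,e^{\varphi(b)}\,\mathbf 1\{\varphi(b)\le y\}}{F(y)}. \tag{3}$$
Let $\rho_y$ be the product of the $L$ marginals of $\pi_y$.

**Lemma 2.** *Every expansion satisfies*
$$C-R=D(f\|q)+\lambda(\gamma-\mathbb E[X])+\mathbb E\big[D(\pi_Y\|\rho_Y)\big], \tag{4}$$
*and all three terms are nonnegative.*

*Proof:* The last term equals $\sum_lH(B_l|Y)-H(B|Y)=I(X;Y)-R$. Also $I(X;Y)=h(Y)-1$ and $D(f\|q)=-h(Y)+C+\lambda(1+\mathbb E[X])$. Combine these with $\lambda(1+\gamma)=1$. ∎

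### C. Record Expansion of a Discrete Input

Let $X$ take the values $0=x_0<x_1<\dots<x_L$ with positive probabilities $p_0,\dots,p_L$. Put
$$\theta_l=\frac{p_le^{x_l}}{\sum_{j\le l}p_je^{x_j}},\qquad 0\le l\le L.$$
Given $X=x_j$, generate the levels $B_1,\dots,B_L$ as follows:

- $B_l=0$ for $l>j$;
- $B_j=1$, if $j\ge1$;
- the $B_l$ with $l<j$ are independent Bernoulli$(\theta_l)$ variables.

Then $X=\max_l x_lB_l$. We call this the *record expansion* of $X$.

**Lemma 3.** *In the record expansion, the levels are independent given $Y$, and*
$$\Pr\{B_l=1\mid Y=y\}=\theta_l\mathbf 1\{y\ge x_l\}.$$
*Consequently $R=I(X;Y)$.*

*Proof:* Let $x_k$ be the largest point not exceeding $y$. Since $1-\theta_l=F(x_{l-1})/F(x_l)$, we have for $j\le k$
$$\Pr\{X=x_j\mid Y=y\}=\frac{p_je^{x_j}}{F(x_k)}=\theta_j\prod_{l=j+1}^k(1-\theta_l).$$
This is the law of the position of the last one among independent Bernoulli variables with parameters $\theta_1,\dots,\theta_k$, where $j=0$ means that all are zero. Given that position, the earlier bits have the required law by construction. ∎

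Each level therefore sees a Z-channel, whose output is the single comparison $\mathbf 1\{Y\ge x_l\}$.

### D. Parallel Expansion Coding for the AEN Channel

#### 1) One level for each signal point

Let $a_k=-(3/\lambda)\ln(1-k/L)$ for $0\le k\le L$, with $a_L=\infty$. Set $X=0$ when $X^*=0$, and
$$X=x_k\triangleq\mathbb E[X^*\mid a_{k-1}<X^*\le a_k]\quad\text{when }a_{k-1}<X^*\le a_k. \tag{5}$$
Then $\mathbb E[X]=\gamma$.

**Theorem 4.** *For every $\gamma>0$ and $L\ge1$, the record expansion of (5) satisfies*
$$C-R\le\frac{19\gamma^2}{L^2}.$$
*For fixed $\gamma$, it satisfies $\limsup_{L\to\infty}L^2(C-R)\le\frac98\gamma^2$.*

*Proof:* See Appendix B. ∎

Conditional independence also aligns the polarized index sets used by the encoder and the decoders. This gives codes of low complexity.

**Theorem 5.** *Fix a record expansion with $L$ levels and $\mathbb E[X]\le\gamma$, and fix $0<\beta<1/2$. For $n$ a power of two, there are codes of length $n+o(n)$, with rate tending to $I(X;Y)$ and average error probability $O(2^{-n^\beta})$, such that:*

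- *every codeword satisfies the mean constraint;*
- *the message has $L$ parts, and part $l$ is decoded from the bits $\mathbf 1\{Y_i\ge x_l\}$, $i\le n$, and from $o(n)$ further outputs reserved for it;*
- *after offline design, encoding takes $O(Ln\log n)$ arithmetic operations, and each decoder takes $O(n\log n)$.*

*Proof:* See Appendix C. ∎

#### 2) Reusing levels

At a fixed gap, Theorem 4 needs a number of levels proportional to $\gamma$. At high SNR, however, $Y$ locates $X$ to within a few units, and levels far below $X$ are nearly idle. We let their probabilities fade to zero and then use them again.

Let $4\le T\le\gamma$, and put
$$\Delta=T^{-1/2},\qquad\theta=1-e^{-\Delta},\qquad m=\lceil T/\theta\rceil,\qquad a=\lceil\log_2\gamma\rceil.$$
Let $W$ be exponential with mean $\gamma$, conditioned on $W<2^am\Delta$. Set $J=\lfloor W/\Delta\rfloor$ and $X=J\Delta$, so that $\mathbb E[X]\le\gamma$. The label has two parts.

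- There are $a$ *address levels*. They hold the reflected Gray code of $\lfloor J/m\rfloor$.
- There are $2m$ *ring levels*, indexed modulo $2m$. For $0\le t<2m$, ring level $J-t$ is said to have age $t$. The level of age $0$ equals $1$. Given $J$, the other ring levels are independent, and the level of age $t$ is Bernoulli$(\theta g(t))$, where
$$g(t)=(1-t/m)_+^2.$$

The address specifies a block of $m$ consecutive integers containing $J$. Indices above $J$ in that block have age greater than $m$, so their ring levels are zero. Hence $J$ is the largest index in the block whose ring level is one, and $X$ is a function of the label. We call this the *cyclic expansion*.

**Theorem 6.** *There is an absolute constant $K_0\ge4$ such that, for $4\le T\le\gamma$, the cyclic expansion satisfies*
$$L\le\log_2\gamma+5T^{3/2},\qquad C-R\le K_0/T.$$

*Proof:* See Appendix D. ∎

## IV. The Number of Levels

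### A. Intuition

By (3), for $y<y'$ the law $\pi_y$ is $\pi_{y'}$ conditioned on $X\le y$. A product law on bits remains a product after conditioning only if the conditioning fixes some of the bits. So, under lossless parallel decoding, each increase of $F$ releases a level that was previously constant.

To make $D(f\|q)$ at most $\epsilon$, the function $F$ must increase about $\kappa/\sqrt\epsilon$ times per unit length, over a range of length about $1+\gamma$. A released level can be made constant again, but doing this at a total cost of $\epsilon$ takes a length of about $1/\epsilon$. This suggests $\min\{\gamma,1/\epsilon\}/\sqrt\epsilon$ levels. The next two lemmas make the argument precise for laws that are only close to products.

### B. Nearly Independent Posteriors

Write $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance. It is at most $2$, at most $D(P\|Q)$, and subadditive over product laws. For an arbitrary expansion, put
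$$\tau(y)=d^2(\pi_y,\rho_y),\qquad v_l(y)=\min_{b\in\{0,1\}}\Pr\{B_l=b\mid Y=y\}.$$
Set $\tau(y)=0$ when $F(y)=0$. By (3),
$$F(y)v_l(y)\ \text{is nondecreasing in }y. \tag{6}$$
In the two lemmas, $\Lambda\ge1$ is given, and $K\ge1$ denotes a constant that depends only on $\Lambda$. In particular, $K$ does not depend on $L$ or $\gamma$.

**Lemma 7.** *Let $y<y'$ satisfy $0<F(y')\le\Lambda F(y)$. Suppose that $\eta\triangleq\tau(y)+\tau(y')\le1/(28\Lambda)$. Then there is a set $\mathcal A$ of levels such that*
$$\sum_{l\in\mathcal A}v_l(y)\le K\eta,\qquad \ln\frac{F(y')}{F(y)}\le K\eta+K\sum_{l\in\mathcal A}v_l(y'). \tag{7}$$
*Moreover,*
$$\sum_{l=1}^L\Big(\sqrt{v_l(y)}-\sqrt{v_l(y')}\Big)_+^2\le K\eta. \tag{8}$$

*Proof:* See Appendix E. ∎

Inequality (7) says that growth of $F$ releases levels, and (8) limits how fast they can fade. The next lemma assigns different levels to different intervals.

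**Lemma 8.** *Let $y_0<\dots<y_N$ satisfy $0<F(y_N)\le\Lambda F(y_0)$. Put $u_i=\ln(F(y_i)/F(y_{i-1}))$ and $\sigma=\sum_{i=0}^N\tau(y_i)$. There are pairwise disjoint, possibly empty, sets of levels $\mathcal D_1,\dots,\mathcal D_N$ such that*
$$\sum_{i=1}^N\sum_{l\in\mathcal D_i}v_l(y_0)\le K\sigma,\qquad \sum_{i=1}^N\Big(u_i-K\sum_{l\in\mathcal D_i}v_l(y_N)\Big)_+\le K\sigma. \tag{9}$$

*Proof:* See Appendix F. ∎

### C. Main Result

Let $G_L(\gamma)$ be the infimum of $C-R$ over expansions with $L$ levels. Let $L^*(\gamma,\epsilon)$ be the least number of levels in an expansion with $C-R\le\epsilon$.

**Theorem 9.** *There are absolute constants $c_0,c_1,c_2>0$ for which the following statements hold.*

*1) For all $\gamma>0$ and $0<\epsilon\le1$, with $\mu=\min\{\gamma,1/\epsilon\}/\sqrt\epsilon$,*
$$\max\{1,\ \log_2(1+\gamma)-2,\ c_1\mu\}\ \le\ L^*(\gamma,\epsilon)\ \le\ 1+\log_2(1+\gamma)+c_2\mu.$$

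*2) For every fixed $\gamma>0$,*
$$\lim_{L\to\infty}L^2G_L(\gamma)=\frac98\gamma^2.$$

*3) If $\gamma\ge1$, every expansion with independent levels has $C-R\ge c_0$.*

*Proof:* The upper bounds come from Theorems 4 and 6. For the lower bound in 1), we track a weighted count of the released levels. It rises by Lemma 8, and by (8) it can fall only slowly. For 2), Lemma 8 shows that $F$ has essentially at most $L$ steps, which leaves a quantization problem. For 3), independence would make $X$ nearly a sum of one-bit functions, and this is incompatible with (7). The complete proof is in Appendix G. ∎

**Remark 10.** In the regime $\gamma\ge1/\epsilon$ of [1], part 1) gives gap $\epsilon$ with $\log_2\gamma+O(\epsilon^{-3/2})$ separately decoded levels. The leading term $\log_2\gamma$ is the same as in [1].

**Remark 11.** Separate decoding has a real cost. The constellation (5) can also be labeled injectively with $\lceil\log_2(L+1)\rceil$ bits, and successive decoding then has rate $I(X;Y)$ by the chain rule. At fixed SNR, successive decoding thus needs at most $\frac12\log_2(1/\epsilon)+O(1)$ levels. By part 2), parallel decoding needs $(1+o(1))\,3\gamma/\sqrt{8\epsilon}$.

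## V. Conclusion

On the AEN channel, binary decoders that exchange no information can approach capacity at every SNR, provided the levels are encoded jointly. For the rate (2), the number of levels required is determined up to an absolute factor, and with its exact leading constant at fixed SNR. For $\mathrm{SNR}\ge1$, a constant gap is unavoidable when the levels are also independent at the encoder.

The low-complexity guarantee covers the record expansion only. For the cyclic expansion, achievability rests on Theorem 1, which gives no complexity bound. We have not optimized the constants $c_0,c_1,c_2$, and we have not treated labelings that span several channel uses.

## Appendix A: Proof of Theorem 1

Fix $\delta>0$ and take $n$ independent copies of $(B,Y)$. By (3), $\pi_Y$ takes finitely many values, so $Y$ may be treated as finite side information.

We use the Slepian–Wolf theorem for linear codes [21]. For each $l$, it gives a binary matrix with at most $n(H(B_l|Y)+\delta)/\ln2$ rows such that level $l$ can be recovered from its syndrome and $Y_{1:n}$ with vanishing error probability. Let $\eta_n\to0$ be the probability that some level is recovered incorrectly.

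Call an $L\times n$ label array *good* if

- its probability is at most $e^{-n(H(B)-\delta)}$;
- its inputs sum to at most $n(\gamma+\delta)$;
- its conditional error probability is at most $\sqrt{\eta_n}$.

By the law of large numbers and Markov's inequality, the good arrays have total probability at least $1/2$ for large $n$. So there are at least $\frac12e^{n(H(B)-\delta)}$ of them, and at least $\frac12e^{n(R-(L+1)\delta)}$ share the same $L$ syndromes. Use these as the codebook, and append $\lceil n\delta/\gamma\rceil$ zero inputs to meet the mean constraint. Since $\delta$ is arbitrary, the theorem follows. ∎

## Appendix B: Proof of Theorem 4

By Lemmas 2 and 3, $C-R=D(f\|q)$. Put
$$u(y)=\Pr\{X\le y\}-\Pr\{X^*\le y\},\qquad s=e^{-\lambda y/3},\qquad s_k=1-k/L.$$
From (1) and (5),
$$u(y)=\begin{cases}\kappa(s^3-s_{k-1}^3),&a_{k-1}\le y<x_k,\\ \kappa(s^3-s_k^3),&x_k\le y<a_k.\end{cases}$$
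Let $t=s_{k-1}-s$ in the first case and $t=s-s_k$ in the second. By memorylessness, $x_k-a_{k-1}\le1/\lambda$, so $s_{k-1}\le e^{1/3}s$ in the first case. In both cases, therefore,
$$|u|\le\alpha\kappa s^2t,\qquad \alpha\triangleq1+e^{1/3}+e^{2/3},\qquad\alpha^2<19. \tag{10}$$
Each cell contributes at most $1/(3L^3)$ to $\int_0^1t^2\,ds$. Hence
$$\int_0^\infty\frac{u^2}{q}\,dy=\frac3{\lambda^2}\int_0^1\frac{u^2}{s^4}\,ds\le\frac{\alpha^2\gamma^2}{L^2}. \tag{11}$$

Now fix $s_*>0$ and let $L\to\infty$. On the cells within $[s_*,1]$, we have $|u|=(3+o(1))\kappa s^2t$ uniformly. On these cells the image of $x_k$ is also within $o(1/L)$ of the midpoint, because the density of $X^*$ is asymptotically constant on each cell. Each such cell thus contributes $(1+o(1))/(12L^3)$ to $\int t^2\,ds$. The other cells contribute at most $\alpha^2\gamma^2(s_*+1/L)/L^2$ to (11). Letting $s_*\to0$ gives
$$L^2\int_0^\infty\frac{u^2}{q}\,dy\ \longrightarrow\ \frac94\gamma^2. \tag{12}$$

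We next pass from the input to the output. Let $\bar u(y)=\int_0^yu(x)e^{-(y-x)}dx$. Since $f(y)=\Pr\{X\le y\}-\Pr\{Y\le y\}$, and likewise for $q$, we have
$$f-q=u-\bar u=\bar u'\quad\text{almost everywhere}.$$
By (10), $|u|\le\alpha\kappa s^2/L$. Since $1-2\lambda/3\ge1/3$, this gives $|\bar u|\le3\alpha\kappa s^2/L$. Expand $u^2=(\bar u'+\bar u)^2$ and integrate the cross term by parts. The boundary terms vanish, and we obtain
$$\int\frac{u^2}{q}=\int\frac{(f-q)^2}{q}+(1-\lambda)\int\frac{\bar u^2}{q}\ \ge\ \int\frac{(f-q)^2}{q}. \tag{13}$$

Let $\Phi(z)=z\ln z-z+1$, so that $D(f\|q)=\int q\,\Phi(f/q)$. For $z\ge0$,
$$0\le\Phi(z)\le\tfrac12(z-1)^2\big(1+\min\{1,|z-1|\}\big). \tag{14}$$
For $z\ge1$ this follows from $\Phi''\le1$. For $z\le1$ it follows from the series $\Phi(z)=\sum_{j\ge2}(1-z)^j/(j(j-1))$. Inequalities (11), (13) and (14) give $D(f\|q)\le19\gamma^2/L^2$.

Finally, $|f-q|\le4\alpha\kappa s^2/L$. Thus $f/q\to1$ pointwise, and $L^2(f-q)^2/q$ is dominated by the integrable function $16\alpha^2\kappa^2e^{-\lambda y/3}/\lambda$. By dominated convergence, the term containing the minimum in (14) contributes $o(L^{-2})$. Now (12) and (13) give $\limsup L^2D(f\|q)\le9\gamma^2/8$. ∎

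## Appendix C: Proof of Theorem 5

Choose $\beta<\beta'<1/2$ and put $\delta_n=2^{-n^{\beta'}}$. We use the following form of source polarization [12]–[14]. Let $(V_i,W_i)$, $i\le n$, be i.i.d., with $V$ binary and $W$ finite. Let $U_{1:n}$ be the polar transform of $V_{1:n}$. Then:

- the fraction of indices with $H(U_i|U_{1:i-1},W_{1:n})\ge\ln2-\delta_n$ tends to $H(V|W)/\ln2$;
- the fraction with $H(U_i|U_{1:i-1},W_{1:n})\le\delta_n$ tends to $1-H(V|W)/\ln2$;
- the successive conditional probabilities can be computed in $O(n\log n)$ operations in total.

**Index sets.** Take $n$ independent copies of $(B,Y)$. Put $S_l=\mathbf 1\{Y\ge x_l\}$ and $B_{>l}=(B_{l+1},\dots,B_L)$. Let $U_{l,1:n}$ be the polar transform of level $l$. Define
$$\mathcal H_l=\{i:H(U_{l,i}|U_{l,1:i-1},B_{>l,1:n})\ge\ln2-\delta_n\},$$
$$\mathcal G_l=\{i:H(U_{l,i}|U_{l,1:i-1},S_{l,1:n})\le\delta_n\}.$$
By Lemma 3, $B_l$ and $B_{>l}$ are independent given $S_l$. Hence
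$$H(U_{l,i}|U_{l,1:i-1},B_{>l,1:n})\ge H(U_{l,i}|U_{l,1:i-1},B_{>l,1:n},S_{l,1:n})=H(U_{l,i}|U_{l,1:i-1},S_{l,1:n}).$$
So every index outside $\mathcal H_l\cup\mathcal G_l$ is unpolarized for the pair $(B_l,S_l)$, and there are only $o(n)$ such indices. It follows that
$$|\mathcal H_l\cap\mathcal G_l|\ln2=n\big[H(B_l|B_{>l})-H(B_l|Y)\big]+o(n).$$
The sum of these quantities over $l$ is $nR+o(n)=nI(X;Y)+o(n)$.

**Encoding.** Process the levels in the order $L,\dots,1$, and each level in increasing order of $i$.

- On $\mathcal H_l\cap\mathcal G_l$, place message bits.
- On $\mathcal H_l\setminus\mathcal G_l$, place uniform frozen bits known to decoder $l$.
- Outside $\mathcal H_l$, sample $U_{l,i}$ from its conditional law given $U_{l,1:i-1}$ and $B_{>l,1:n}$.

The law of $B_l$ given $B_{>l}$ depends only on whether some higher level equals one. So each level costs $O(n\log n)$ operations. Transmit $X_i=\max_lx_lB_{l,i}$.

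The $o(n)$ bits outside $\mathcal H_l\cup\mathcal G_l$ are sent in a suffix reserved for decoder $l$. The input pairs $(0,\gamma)$ and $(\gamma,0)$ yield an erasure channel with erasure probability $e^{-\gamma}$, since an output below $\gamma$ identifies the zero. Use a polar code on this channel at a fixed rate below its capacity, with length $o(n)$ but at least $n/\ln n$. Its failure probability is $O(2^{-n^\beta})$ for every message [11], [13].

**Decoding.** After reading its suffix, decoder $l$ knows all bits outside $\mathcal G_l$. It recovers the others by successive cancellation from $S_{l,1:n}$. Under the i.i.d. law, this step fails with probability at most $n\delta_n$. By the chain rule, the divergence of the i.i.d. law from the encoder's law is at most $Ln\delta_n$. By Pinsker's inequality, the total error probability is therefore $O(2^{-n^\beta})$.

**Mean constraint.** If $\sum_{i\le n}X_i>n\gamma+n^{3/4}$, send zeros instead and count an error. By Hoeffding's inequality and the same comparison of laws, this has probability $O(2^{-n^\beta})$. After $\lceil n^{3/4}/\gamma\rceil$ zeros are appended, every codeword satisfies the constraint. Finally, fix the frozen bits and the encoder's sampling variables at values for which the error probability is at most its average. ∎

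## Appendix D: Proof of Theorem 6

All implied constants in this appendix are absolute. We have $\Delta/2\le\theta\le\Delta\le1/2$ and $T\le m\theta\le2T$. Thus
$$L=a+2m\le\log_2\gamma+4T^{3/2}+3\le\log_2\gamma+5T^{3/2}.$$
Put $N=\lfloor Z/\Delta\rfloor$ and $V=\lfloor Y/\Delta\rfloor=J+N$. The variable $N$ is independent of $B$, and $\Pr\{N=i\}=\theta(1-\theta)^i$. Since $J$ is a function of $B$,
$$R=\big[H(J)-H(N)\big]-\sum_{\text{address}}H(B_l|Y)-\Big[\sum_{\text{ring}}H(B_l|Y)-H(B|J)-H(N)\Big]. \tag{15}$$
We bound the three terms in turn. We use the fact that a conditional entropy is at most the expected logarithmic loss of any predictor.

**1) Main term.** Let $z=\exp(-2^am\Delta/\gamma)\le e^{-T}$. Direct calculation gives
$$H(J)\ge h(W)-\ln\Delta=1+\ln\frac\gamma\Delta+\ln(1-z)+\frac{z\ln z}{1-z},$$
$$H(N)=-\ln(1-e^{-\Delta})+\frac{\Delta}{e^\Delta-1}=1-\ln\Delta+O(\Delta^2).$$
Since $C-\ln\gamma\le1/\gamma\le1/T$, we get $H(J)-H(N)\ge C-O(1/T)$.

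**2) Address levels.** Exactly one Gray bit changes at each boundary $b\in\{m,2m,\dots,(2^a-1)m\}$. Each address level is the modulo-2 sum of the indicators $\mathbf 1\{J\ge b\}$ over its own boundaries. Hence
$$\sum_{\text{address}}H(B_l|Y)\le\sum_bH(\mathbf 1\{J\ge b\}\mid V).$$
Put $k=V-b+1$. Predict the event $J<b$ with probability $(1-\theta)^k$ if $k\ge1$, and with probability $1$ otherwise. The expected loss given $J=b+j$ is a function $\ell(j)\ge0$ of $j$ alone.

For fixed $k\ge1$ we have $N=k-1-j$. So $j<0$ exactly when $N\ge k$, an event of probability $(1-\theta)^k$. Write $H_2$ for the binary entropy, which satisfies $H_2(p)\le2\sqrt p$. Then
$$\sum_{j\in\mathbb Z}\ell(j)=\sum_{k\ge1}H_2(e^{-k\Delta})\le\frac4\Delta.$$
The probability mass function of $J$ is nonincreasing. So for every $j$,
$$\sum_b\Pr\{J=b+j\}\le\Pr\{J=0\}+\frac1m\le\frac{3\Delta}{T}.$$
The address levels therefore cost at most $12/T$.

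**3) Ring levels.** Let $\tilde g(t)=\max\{g(t),T^{-2}\}$ for $0\le t<2m$, and extend $\tilde g$ with period $2m$. Predict that ring level $V-t$ equals one with probability $\theta\tilde g(t)$. The last bracket in (15) is then at most $\mathbb E[\Gamma(N)]$, where
$$\Gamma(i)=-\ln\tilde g(i)+i\ln(1-\theta)+\sum_{t=1}^{2m-1}D_2\big(\theta g(t)\,\|\,\theta\tilde g(t+i)\big)$$
and $D_2$ is the binary divergence. Put $s=1+\theta i$, $u=\sqrt{g(t)}$ and $\tilde u=\sqrt{\tilde g(t+i)}\ge1/T$.

Suppose first that $i\le m$. The $i$ summands with $t+i\ge2m$ have $g(t)=0$. Each is at most $-\ln(1-\theta)$, so they are offset by the term $i\ln(1-\theta)$. Every other summand has
$$|u-\tilde u|\le i/m+1/T\le s/T.$$
If $i>m$, then $s>T$, so $|u-\tilde u|\le s/T$ holds for all summands. Whenever this bound holds,
$$D_2(\theta u^2\|\theta\tilde u^2)\overset{(a)}{\le}2\theta(u-\tilde u)^2\Big(1+\frac u{\tilde u}\Big)^2\overset{(b)}{\le}\frac{18\theta s^4}{T^2},$$
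where

- (a) uses $D_2(p\|p')\le(p-p')^2/(p'(1-p'))$ and $\theta\le1/2$;
- (b) uses $u/\tilde u\le1+s$ and $s\ge1$.

These summands total at most $72s^4/T$.

For $i\le m/2$, we have $-\ln\tilde g(i)\le4i/m\le4s/T$. For $i>m/2$, we have $s>T/2$, and so $-\ln\tilde g(i)\le2\ln T\le8s^2/T$. Altogether,
$$\Gamma(i)\le80(1+\theta i)^4/T.$$
Since $\theta N\le Z$ and $\mathbb E[(1+Z)^4]=65$, we get $\mathbb E[\Gamma(N)]=O(1/T)$. Substituting the three bounds in (15) proves the theorem. ∎

## Appendix E: Proof of Lemma 7

Unprimed symbols refer to $y$, and primed symbols to $y'$. Let $m_l=\Pr\{B_l=1\mid Y=y\}$. Put $\mathcal E=\{b:\varphi(b)\le y\}$ and $a=\sqrt{F(y)/F(y')}\ge\Lambda^{-1/2}$. By (3), $\pi$ is supported on $\mathcal E$, and $\pi'=a^2\pi$ there. In particular,
$$m_l'\ge m_l/\Lambda,\qquad 1-m_l'\ge(1-m_l)/\Lambda. \tag{16}$$
So $\rho'>0$ on the support of $\rho$. On that support define $\xi=\ln\big(\sqrt{\rho'}/(a\sqrt\rho)\big)$.

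**Step 1: $\xi$ is concentrated near zero.** On $\mathcal E$,
$$\sqrt{\rho'}-a\sqrt\rho=(\sqrt{\rho'}-\sqrt{\pi'})+a(\sqrt\pi-\sqrt\rho).$$
Hence $\mathbb E_\rho[(e^\xi-1)^2\mathbf 1_{\mathcal E}]\le2\Lambda\eta$. Also $\rho(\mathcal E^c)\le d^2(\pi,\rho)\le\eta$. Since $\min\{\xi^2,1\}\le3(e^\xi-1)^2$,
$$\mathbb E_\rho[\min\{\xi^2,1\}]\le7\Lambda\eta. \tag{17}$$

**Step 2: passing to single levels.** For levels with $v_l>0$, put
$$\delta_l=\ln\frac{m_l'}{1-m_l'}-\ln\frac{m_l}{1-m_l}.$$
Under $\rho$, the variable $\xi$ is a constant plus the independent sum $\frac12\sum_{l:v_l>0}\delta_lB_l$. We apply the classical characteristic function estimate for such sums. For $0\le t\le2$,
$$(1-14\Lambda\eta)^2\overset{(a)}{\le}\big|\mathbb E_\rho[e^{\mathrm it\xi}]\big|^2=\prod_{l:v_l>0}\Big[1-2m_l(1-m_l)\Big(1-\cos\frac{t\delta_l}2\Big)\Big]\overset{(b)}{\le}\exp\Big[-\sum_{l:v_l>0}v_l\Big(1-\cos\frac{t\delta_l}2\Big)\Big],$$
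where

- (a) follows from (17) and $1-\cos t\xi\le2\min\{\xi^2,1\}$;
- (b) follows from $2m_l(1-m_l)\ge v_l$.

Since $14\Lambda\eta\le1/2$, the sum in the exponent is at most $56\Lambda\eta$. Average over $t\in[0,2]$ and use $1-(\sin\delta)/\delta\ge\min\{\delta^2,1\}/7$. This gives
$$\sum_{l:v_l>0}v_l\min\{\delta_l^2,1\}\le392\Lambda\eta. \tag{18}$$

**Step 3: the set $\mathcal A$.** Let $\mathcal A$ consist of the levels with $v_l=0$ or $|\delta_l|>1$. The first inequality in (7) follows from (18).

Let $d_l$ be the Hellinger distance between the $l$th marginals of $\rho$ and $\rho'$. We claim that
$$d_l^2\le v_l\delta_l^2\quad(l\notin\mathcal A),\qquad d_l^2\le4\Lambda v_l'\quad(\text{all }l). \tag{19}$$
For the first bound, view the vector $(\sqrt m,\sqrt{1-m})$ as a function of the log-odds of $m$. It moves with speed $\frac12\sqrt{m(1-m)}$. Over a log-odds interval of length at most one, $m(1-m)$ changes by a factor of at most $e$. Thus $d_l^2\le(e/4)v_l\delta_l^2$.

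For the second bound, assume by symmetry that $m_l\le1/2$. By (16), $m_l\le\Lambda v_l'$ and $1-m_l'\ge1/(2\Lambda)$. The latter gives $m_l'\le2\Lambda v_l'$. Hence $d_l^2\le2|m_l-m_l'|\le4\Lambda v_l'$.

Now $d^2(\pi,\pi')=2(1-a)$. The triangle inequality and subadditivity give
$$\ln\frac{F(y')}{F(y)}=2\ln\frac1a\le\sqrt\Lambda\,d^2(\pi,\pi')\le3\sqrt\Lambda\Big(\eta+\sum_ld_l^2\Big).$$
With (18) and (19), this proves the second inequality in (7).

In (8), a term with $l\in\mathcal A$ is at most $v_l$. A term with $l\notin\mathcal A$ is at most $d_l^2\le v_l\delta_l^2$. So (8) also follows from (18). ∎

## Appendix F: Proof of Lemma 8

Put $\eta_i=\tau(y_{i-1})+\tau(y_i)$, so that $\sum_i\eta_i\le2\sigma$. If $\eta_i\le1/(28\Lambda)$, let $\mathcal A_i$ be the set given by Lemma 7 for $(y_{i-1},y_i)$. Otherwise let $\mathcal A_i$ be empty, and note that $u_i\le\ln\Lambda\le28\Lambda(\ln\Lambda)\eta_i$. In both cases, for a constant $K_1$ depending only on $\Lambda$,
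$$\sum_{l\in\mathcal A_i}v_l(y_{i-1})\le K_1\eta_i,\qquad u_i\le K_1\eta_i+K_1\sum_{l\in\mathcal A_i}v_l(y_i). \tag{20}$$

Assign each level to the last set in which it occurs:
$$\mathcal D_i=\mathcal A_i\setminus\bigcup_{j>i}\mathcal A_j.$$
By (6), $v_l(y_0)\le\Lambda v_l(y_{i-1})$. With (20), this gives the first inequality in (9).

If $l\in\mathcal A_i\setminus\mathcal D_i$, let $j>i$ be the next index with $l\in\mathcal A_j$. Then $v_l(y_i)\le\Lambda v_l(y_{j-1})$ by (6). Each pair $(j,l)$ arises from at most one $i$, so
$$\sum_i\sum_{l\in\mathcal A_i\setminus\mathcal D_i}v_l(y_i)\le\Lambda\sum_j\sum_{l\in\mathcal A_j}v_l(y_{j-1})\le2\Lambda K_1\sigma.$$
For $l\in\mathcal D_i$, we have $v_l(y_i)\le\Lambda v_l(y_N)$. Substituting both estimates in the second inequality of (20) proves the second inequality in (9). ∎

## Appendix G: Proof of Theorem 9

For an arbitrary expansion, put
$$r(y)=\sqrt{f(y)/q(y)},\qquad \omega(y)=\tau(y)+(r(y)-1)^2.$$
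Then
$$F(y)=r(y)^2\lambda e^{\kappa y}. \tag{21}$$
We have $q\le2f+2(\sqrt f-\sqrt q)^2$ and $\tau\le2$. So Lemma 2 gives
$$\int q\,\omega\le2\int f\tau+5\int(\sqrt f-\sqrt q)^2\le5(C-R). \tag{22}$$

### Part 1

**Upper bound.** If $\gamma\ge K_0/\epsilon$, apply Theorem 6 with $T=K_0/\epsilon$. In this case $\mu=\epsilon^{-3/2}$. Otherwise apply Theorem 4 with $L=\lceil\sqrt{19}\,\gamma/\sqrt\epsilon\rceil\le1+\sqrt{19}K_0\mu$.

**Lower bound.** Consider an expansion with $C-R\le\epsilon$. From $L\ln2\ge H(B)\ge C-\epsilon$ we get $L\ge\log_2(1+\gamma)-2$. It remains to prove $L\ge c_1\mu$.

Let $K$ be a constant valid in Lemmas 7 and 8 for $\Lambda=9e$. Let $M$ be a sufficiently large absolute constant, chosen after $K$.

Suppose that $M\sqrt\epsilon>\kappa$. Then $\mu\le2M$ if $\gamma\le1$, and $\mu\le8M^3$ if $\gamma>1$. So $L\ge1$ suffices in this case. From now on assume $M\sqrt\epsilon\le\kappa$, and set
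$$N=\Big\lfloor\frac{\kappa}{M\sqrt\epsilon}\Big\rfloor,\qquad w=\frac\kappa N,\qquad T=\Big\lfloor\min\Big\{1+\gamma,\frac1{M\epsilon}\Big\}\Big\rfloor.$$
Then $N,T\ge1$ and $w\le2M\sqrt\epsilon$.

*Choice of a grid.* Let $y_i=y_0+i/N$ for $0\le i\le NT$, with $y_0$ uniform on $[0,1/\lambda]$. Each $y_i$ lies in $[0,2/\lambda]$, so its density is at most $e^2q$. By (22), $\mathbb E[\omega(y_i)]\le37\epsilon$. We can therefore fix $y_0$ so that both
$$\sum_{i=0}^{NT}\omega(y_i)\le150\epsilon NT,\qquad\sum_{k=0}^T\omega(y_{kN})\le150\epsilon T\le\frac{150}M. \tag{23}$$
Call the $T$ intervals $[y_{(k-1)N},y_{kN}]$ *blocks*. Each has length one. For large $M$, we have $|r-1|\le1/2$ at all block endpoints. By (21), $F$ then grows by a factor of at most $9e$ across each block. For large $M$, the endpoints of each block also satisfy the condition on $\eta$ in Lemma 7.

*Growth of $F$.* Since $F$ is monotone, $r\ge1/(2\sqrt e)$ throughout the blocks. Thus $|\ln r|\le4|r-1|$ there. By (21),
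$$u_i\triangleq\ln\frac{F(y_i)}{F(y_{i-1})}=w+2\ln r(y_i)-2\ln r(y_{i-1}).$$
Let $\psi(v)=\min\{v,w\}$. The Cauchy–Schwarz inequality and (23) give, for large $M$,
$$\sum_{i=1}^{NT}\psi(u_i)\ge\kappa T-16\sum_{i=0}^{NT}|r(y_i)-1|\ge\kappa T-280NT\sqrt\epsilon\ge\frac{\kappa T}2. \tag{24}$$

*The potential.* Define
$$\Psi(y)=\sum_{l=1}^L\psi(v_l(y)),\qquad 0\le\Psi\le Lw.$$
Consider one block $[y,y']$. Apply Lemma 8 to its grid points, with the resulting $\sigma$ and $\mathcal D_i$. Put $\mathcal D=\bigcup_i\mathcal D_i$ and $\eta=\tau(y)+\tau(y')$. With $i$ ranging over this block,
$$\sum_{l\in\mathcal D}\big[\psi(v_l(y'))-\psi(v_l(y))\big]\overset{(a)}{\ge}\sum_i\psi\Big(\sum_{l\in\mathcal D_i}v_l(y')\Big)-K\sigma\overset{(b)}{\ge}\frac1K\sum_i\psi(u_i)-2K\sigma,$$
$$\sum_{l\notin\mathcal D}\big[\psi(v_l(y))-\psi(v_l(y'))\big]\overset{(c)}{\le}2\sqrt w\sum_l\Big(\sqrt{v_l(y)}-\sqrt{v_l(y')}\Big)_+\overset{(d)}{\le}2\sqrt{KLw\eta},$$
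where

- (a) uses subadditivity of $\psi$ and the first inequality in (9);
- (b) uses $\psi(u)\le K\psi(v)+(u-Kv)_+$ and the second inequality in (9);
- (c) holds because $t\mapsto\psi(t^2)$ is nondecreasing and $2\sqrt w$-Lipschitz for $t\ge0$;
- (d) follows from (8) and the Cauchy–Schwarz inequality.

Now sum over the blocks. By (23), the values of $\sigma$ sum to at most $300\epsilon NT\le300\kappa T/M$, and the values of $\sqrt\eta$ sum to at most $T\sqrt{300\epsilon}$. With (24) and $M\ge2400K^2$, we obtain
$$Lw\ \ge\ \Psi(y_{NT})-\Psi(y_0)\ \ge\ \frac{\kappa T}{4K}-35T\sqrt{KLw\epsilon}.$$
Hence $Lw$ is at least an absolute constant times $\min\{\kappa T,\kappa^2/\epsilon\}$. Since $\kappa T\ge\frac12\min\{\gamma,\kappa/(M\epsilon)\}$, it is at least an absolute constant times $\min\{\gamma,\kappa^2/\epsilon\}$.

If $\gamma\ge1$, then $\kappa^2\ge1/4$. If $\gamma<1$, then $\kappa^2/\epsilon\ge M^2>\gamma$. In both cases the last minimum is at least $\frac14\min\{\gamma,1/\epsilon\}$. Dividing by $w\le2M\sqrt\epsilon$ gives $L\ge c_1\mu$.

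### Part 2

Theorem 4 gives the upper bound. For the lower bound, fix $\gamma$ and take any sequence of $L$-level expansions with $C-R=O(L^{-2})$. Fix $0<a<b<\infty$ and $\delta>0$. Implied constants may depend on $\gamma,a,b,\delta$ and on the sequence.

By (21) and (22), the monotone functions $\sqrt F$ converge in $L^2[0,b+1]$ to the continuous function $\sqrt{\lambda e^{\kappa y}}$. They therefore converge uniformly on $[a,b]$. So $g\triangleq\ln(f/q)$ tends to zero uniformly on $[a,b]$, and $F(b)\le2e^bF(a)$ for large $L$.

Place a grid of spacing $\delta/L$ in $[a,b]$. Averaging over its offset shows that it can be chosen with
$$\sigma=\sum_i\tau(y_i)\le\frac L\delta\int_a^b\tau=O(1/L).$$
Apply Lemma 8 with $\Lambda=2e^b$, and delete each grid interval whose set $\mathcal D_i$ is nonempty. The sets are disjoint, so at most $L$ intervals are deleted. Their total length is at most $\delta$.

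The remaining intervals merge into at most $L+1$ intervals $\mathcal J_j$. Let $\ell_j$ be the length of $\mathcal J_j$, and let $U_j$ be the increase of $\ln F$ across it. By (9), $\sum_jU_j=O(1/L)$. On $\mathcal J_j$ we can write, for a constant $b_j$,
$$g(y)=b_j-\kappa y+\zeta(y),\qquad0\le\zeta(y)\le U_j.$$
Thus $\kappa\ell_j\le U_j+2\sup_{[a,b]}|g|$, so $\max_j\ell_j\to0$. Since $q\le1$,
$$\sum_j\int_{\mathcal J_j}q\zeta^2\le\big(\max_j\ell_j\big)\Big(\sum_jU_j\Big)^2=o(L^{-2}). \tag{25}$$
Let $q_j$ be the minimum of $q$ on $\mathcal J_j$. Minimizing over each $b_j$ and then using Hölder's inequality gives
$$\sum_j\int_{\mathcal J_j}q\,(b_j-\kappa y)^2\,dy\ge\frac{\kappa^2}{12}\sum_jq_j\ell_j^3\ge\frac{\kappa^2}{12(L+1)^2}\Big(\sum_jq_j^{1/3}\ell_j\Big)^3. \tag{26}$$
The last sum is at least $\int_a^bq^{1/3}-\delta-o(1)$.

The function $\Phi$ in (14) is nonnegative, and $\Phi(e^g)=(\frac12+o(1))g^2$ uniformly on $[a,b]$. Hence
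$$C-R\ge D(f\|q)\ge\big(\tfrac12-o(1)\big)\sum_j\int_{\mathcal J_j}qg^2.$$
Combine this with (25), (26) and the triangle inequality in $L^2(q)$. We obtain
$$\liminf_{L\to\infty}L^2(C-R)\ge\frac{\kappa^2}{24}\Big(\int_a^bq^{1/3}-\delta\Big)^3.$$
Let $\delta\to0$, $a\to0$ and $b\to\infty$. Since $\int_0^\infty q^{1/3}=3\lambda^{-2/3}$, the right side tends to $27\kappa^2/(24\lambda^2)=9\gamma^2/8$.

### Part 3

Suppose the claim fails. Then there is a sequence of expansions with independent levels, $\gamma\ge1$ and $C-R\to0$. Both $L$ and $\gamma$ may vary along the sequence, and $1/2\le\kappa<1$ throughout.

**Choice of outputs.** If $y_0$ is uniform on $[0,1/\lambda]$, the points $y_0,y_0+1,\dots,y_0+4$ lie in $[0,3/\lambda]$. Each has density at most $e^3q$. By (22), we can fix $y_0$ so that $\omega=o(1)$ at all five points. Put $s=y_0+3$ and $t=y_0+4$. By (3) and (21),
$$\pi_t\{X\le s-3\}=e^{-4\kappa}+o(1),\qquad\pi_t\{s-1<X\le s\}=e^{-\kappa}-e^{-2\kappa}+o(1). \tag{27}$$
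Both probabilities are bounded away from zero.

Since $\tau(t)=o(1)$, the laws $\pi_t$ and $\rho_t$ are $o(1)$ apart in total variation. We call an event *typical* if it has probability $1-o(1)$ under either of them, and hence under both.

**Released levels.** Apply Lemma 7 to $(s,t)$ with $\Lambda=3$. Since $\ln(F(t)/F(s))=\kappa+o(1)$, it gives a set $\mathcal A$ with
$$\sum_{l\in\mathcal A}v_l(s)=o(1),\qquad\sum_{l\in\mathcal A}v_l(t)\ge c,$$
for an absolute $c>0$. Let $\mathcal G$ be the event that every level in $\mathcal A$ takes its more likely value under $\pi_s$. Then $\pi_s(\mathcal G^c)=o(1)$, so typically $X\le s$ implies $\mathcal G$. On the other hand,
$$\rho_t(\mathcal G^c)\ge1-\prod_{l\in\mathcal A}(1-v_l(t))\ge1-e^{-c}. \tag{28}$$

**Additivity.** On the support of $\rho_t$, define $S=\ln\big(F(t)\rho_t(B)/P_B(B)\big)$. Both $\rho_t$ and $P_B$ are product laws. So $S=S_1+S_2$, where $S_1$ depends only on the levels in $\mathcal A$ and $S_2$ only on the others. By (3), $S-X=\ln(\rho_t(B)/\pi_t(B))$ on the support of $\pi_t$. Since $\tau(t)=o(1)$, typically $|S-X|\le0.1$.

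**Contradiction.** Typically, $\mathcal G^c$ implies $s<X\le t$, and hence $S\in[s-0.1,t+0.1]$. By (28), there is a value of the levels in $\mathcal A$ given which $S$ lies in this interval with $\rho_t$-probability $1-o(1)$. Under $\rho_t$, the variable $S_2$ is independent of those levels. So $S_2$ typically lies in a deterministic interval of length $1.2$.

On $\mathcal G$, the variable $S_1$ is constant. Typically, then, $X\le s$ forces $X$ into a deterministic interval of length $1.4$. No such interval meets both $(-\infty,s-3]$ and $(s-1,s]$. This contradicts (27) and completes the proof. ∎
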